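# Max-Margin Can Be Exactly Wrong: Learning Curves that Swing between 0% and 100% Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Glasgow, Wei, Wootters and Ma showed that on XOR data padded with junk features, all near-max-margin two-layer networks generalize once a signal-to-noise ratio $\kappa$ passes a threshold. The reason is that an extremal margin forces the network to use the signal. We ask whether it must use the signal *with the right sign*, and show that it need not. Replace the two antipodal clusters of each XOR class by three equally spaced ones. The problem remains noiseless, balanced, and realizable with six neurons. Yet for $6+6\sqrt3<\kappa<36+24\sqrt3$, every near-max-margin ReLU network misclassifies all but an exponentially small fraction of test points. Both endpoints are sharp. For the activation $\mathrm{relu}^h$ with $1<h<2$ and $k$ clusters per class, the test error alternates between nearly 0 and nearly 1 at least $\Omega(k)$ times as the sample grows. The same holds for minimizers of the logistic loss at any fixed weight decay. In contrast, max-margin networks with $h=2$ and kernel SVMs cannot reverse the labels in this way on any symmetric problem.

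## 1 Introduction

Margin maximization is a standard model of implicit bias in classification. Weakly regularized logistic loss selects max-margin networks (Wei et al., 2019), and gradient flow approaches stationary points, or sometimes global optima, of the margin (Lyu and Li, 2020; Chizat and Bach, 2020).

Glasgow et al. (2022) proved that a near-maximal margin can guarantee generalization even where uniform convergence fails in the sense of Nagarajan and Kolter (2019). Their data consist of a planar XOR signal and about $d$ junk coordinates of variance $\sigma^2$. With $n$ samples, the outcome depends on $\kappa=n/(d\sigma^2)$. Below a threshold, a near-max-margin network can ignore the signal and perform at chance. Above it, the network must combine the signal with memorization. The memorizing part has little effect on a fresh example, so the signal part makes the prediction.

For a linear model on their two-cluster data, a signal component that helps the margin is automatically a good classifier. Glasgow et al. point out that networks lack this property, and they show by a calculation specific to XOR that the signal part is nevertheless correct. This suggests a question.

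> *When an extremal margin forces a network to use the signal, must the result be at least as good as chance?*

We show that the result can be as bad as possible. In XOR, the positive class is a pair of antipodal points and the negative class is that pair turned by a right angle. We replace the pair by an equilateral triangle. Figure 1 shows the resulting learning curve (Theorem 3.1).

| $\kappa<6+6\sqrt3\approx16.4$ | between the thresholds | $\kappa>36+24\sqrt3\approx77.6$ |
|:-:|:-:|:-:|
| some near-max-margin network has error $1/2$ | **all have error $\approx1$** | all have error $\approx 0$ (one value of $\kappa$ excepted) |

*Figure 1: ReLU networks on the triangle problem.*

For larger polygons, no fixed number of thresholds describes the curve. Increasing the sample by a fraction $O(1/k)$ reverses the prediction on almost every test point, and this happens $\Omega(k)$ times (Theorem 3.2). Weight decay does not prevent it (Theorem 3.3). Reversal thus occurs for every exponent in the range $h\in[1,2)$ considered by Glasgow et al., and it disappears at $h=2$ (Theorem 3.4). To our knowledge, these are the first results in which max-margin networks have test error tending to one on clean, balanced, realizable data.

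### 1.1 Additional Related Work

**Overfitting in two-layer networks.** Frei et al. (2023) derive benign overfitting from the optimality conditions of the margin, and Xu et al. (2024) prove it for gradient descent on XOR clusters. Tempered and catastrophic overfitting have been established under label noise (Kornowski et al., 2023; Joshi et al., 2024). Our labels have no noise, and our classification error far exceeds chance.

**Non-monotone learning curves.** More data can hurt empirical risk minimization (Loog et al., 2019; see Loog and Viering, 2022, for a survey). The risk of linear regression can have arbitrarily many peaks as a function of dimension (Chen et al., 2021), and regularization can remove such peaks in some models (Nakkiran et al., 2021). Our oscillations cover the whole range of the 0/1 loss, occur far from the interpolation threshold, and survive regularization.

**Anti-learning.** The closest phenomenon is that of Kowalczyk and Chapelle (2005). They study finite point sets in which examples are more similar across classes than within them, so kernel machines trained on some points are wrong on the withheld ones. In our setting every cluster is sampled many times, the test point is an independent draw, and kernel SVMs have nonnegative mean test margin.

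**Techniques.** The split into signal and junk weights, with a quadratic price for memorization, comes from Glasgow et al. (2022). Reducing a symmetric margin problem to a single neuron also appears in Morwani et al. (2024). We add a general transfer from training outputs to test outputs, and we solve the resulting one-neuron problems.

## 2 Preliminaries

**Definition 2.1 (Symmetric problem).** A symmetric problem is a finite set $Z\subset\mathbb R^r$ of unit vectors with labels $y:Z\to\{\pm1\}$, together with a finite group $G$ of orthogonal maps acting transitively on $Z$. We require $y(gz)=\chi(g)y(z)$ for a homomorphism $\chi$ from $G$ onto $\{\pm1\}$.

In particular, the classes are balanced and no cluster is an outlier.

▶ **Data Distribution.** An input is $x=(z,\xi)\in\mathbb R^d$. Here $z$ is uniform on $Z$, and $\xi$ is independent and uniform on the sphere of radius $\sigma\sqrt{d-r}$ in $\mathbb R^{d-r}$. The label is $y(z)$. The sample $S$ consists of $n$ independent examples.

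▶ **Polygon Problems.** Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. For $k$ not divisible by 4, the problem $\mathcal P_k$ has positive points $\mathbf e(2\pi l/k)$ and negative points $\mathbf e(\pi/2+2\pi l/k)$, for $0\le l<k$. Its group has order $2k$ and is generated by rotation through $2\pi/k$ and the swap of the two coordinates. The problem $\mathcal P_2$ is XOR.

▶ **Model.** We use the model of Glasgow et al. Let $\phi(t)=\max(0,t)^h$ with $h\in[1,2]$. The width $m$ is a multiple of $|G|$, and the signs $a_i\in\{\pm1\}$ are fixed and sum to zero. With $\mathbb E_i$ denoting the average over $i\in[m]$,
$$f_W(x)=\mathbb E_i\,a_i\phi(w_i\cdot x),\qquad \|W\|^2=\mathbb E_i\|w_i\|^2 .$$
We write $w_i=(u_i,v_i)$ for the signal and junk parts. The maximum margin is $\gamma^*(S)=\max_{\|W\|\le1}\min_jy_jf_W(x_j)$. A *$(1-\epsilon)$-max-margin network* has norm 1 and margin at least $(1-\epsilon)\gamma^*(S)$. In the test error, a tie counts as half a mistake.

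**Definition 2.2 (Success and inversion).** Max-margin *succeeds at $\kappa$* if there are $\epsilon,C>0$ with the following property. Suppose $|n/(d\sigma^2)-\kappa|\le\epsilon$ and $d\ge Cn$. Then with probability at least $1-Ce^{-n/C}$ over $S$, every $(1-\epsilon)$-max-margin network satisfies
$$\Pr_{(x,y)}\big[\,yf_W(x)\ge 1/C\,\big]\ge1-e^{-d/(Cn)} .$$
Max-margin is *inverted at $\kappa$* if the same holds with $-yf_W(x)$ in place of $yf_W(x)$.

The constants may depend on the problem, $h$ and $\kappa$, but not on $n,d,\sigma$ or $m$. Both properties are open in $\kappa$, so the constants are uniform on compact sets where a property holds. Fixing $\sigma$ small and $d\sigma^2$ large, our results therefore describe the learning curve of a single distribution as $n$ varies.

## 3 Main Results

**Theorem 3.1 (Inversion for ReLU).** *Consider $\mathcal P_3$ with $h=1$. Let $\kappa_1=6+6\sqrt3$ and $\kappa_2=36+24\sqrt3$.*

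*(a) Let $\kappa<\kappa_1$ and $\epsilon>0$. There is $C$ such that if $n/(d\sigma^2)=\kappa$ and $d\ge Cn$, then with probability at least $1-Ce^{-n/C}$ some $(1-\epsilon)$-max-margin network has test error $1/2$.*

*(b) Max-margin is inverted at every $\kappa\in(\kappa_1,\kappa_2)$.*

*(c) Max-margin succeeds at every $\kappa>\kappa_2$, with at most one exception.*

The window in (b) spans a factor $3+\sqrt3$ in sample size. We make no claim at the exceptional value in (c), which is about 283.

**Remark.** The theorem also holds when both layers are trained, for networks $\sum_ib_i\phi(w_i\cdot x)$ with $\frac12\sum_i(b_i^2+\|w_i\|^2)\le1$. Such a network is a weighted average of signed neurons of norm at most 1, and our proofs allow $\mathbb E_i$ to be any weighted average. The networks we construct can be rebalanced to satisfy this constraint.

**Theorem 3.2 (Unboundedly many reversals).** *For every $h\in(1,2)$ there is $\kappa_0$ such that the following holds for every open interval $I\subset(\kappa_0,\infty)$. There is $c_0>0$ such that, for all large $k\equiv2\pmod4$, the interval $I$ contains an increasing sequence of at least $c_0k$ values at which max-margin on $\mathcal P_k$ alternately succeeds and is inverted. Consecutive values differ by $O(1/k)$.*

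These effects are not confined to the limit of vanishing regularization.

**Theorem 3.3 (Weight decay does not help).** *Fix $\lambda_0>0$. Wherever Theorem 3.1 or 3.2 asserts success or inversion, the same conclusion holds for $W/\|W\|$, simultaneously for all $\lambda\in(0,\lambda_0]$ and all global minimizers $W$ of*
$$\frac1n\sum_j\log\big(1+e^{-y_jf_W(x_j)}\big)+\lambda\|W\|^2 .$$
*The constants now also depend on $\lambda_0$.*

Finally, two nearby learners are immune.

**Theorem 3.4 (Learners that are never inverted).** *Consider any symmetric problem.*

*(a) For $h=2$, max-margin is not inverted at any $\kappa>0$.*

*(b) Let $K$ be a continuous, orthogonally invariant, positive semidefinite kernel. For every sample and all $\alpha_j\ge0$, the predictor $f=\sum_j\alpha_jy_jK(x_j,\cdot)$ has $\mathbb E[yf(x)]\ge0$. This covers hard- and soft-margin SVMs without offset.*

**Key intuitions.** On the training set, junk weights let a neuron shift its preactivation on each example separately, at a quadratic cost. It can boost examples of its own class and silence the others. Its signal weight $u$ is chosen to make this cheap. At test time the shifts vanish, and nothing requires $u$ to work alone.

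In $\mathcal P_3$, one positive neuron serves the clusters at $0^\circ$ and $120^\circ$ and must be silenced on the negative clusters at $90^\circ$ and $-30^\circ$. Serving is easiest when $u$ points at $60^\circ$, while silencing is cheapest at $30^\circ$. The mirror image of this neuron across $45^\circ$ is a negative neuron. For $\kappa_1<\kappa<\kappa_2$, the best compromise lies below $45^\circ$. The two neurons have then crossed, and without its junk weights the network is wrong on all six clusters.

In a large polygon, each positive neuron memorizes an arc of $L$ consecutive positive clusters and points at the middle of that arc. The middle is a positive cluster when $L$ is odd and a negative cluster when $L$ is even. As $\kappa$ grows, $L$ decreases in unit steps, and each step negates the test prediction.

## 4 Conclusion

An extremal margin can force a network to use the signal while forcing every prediction to be wrong. The single generalization threshold of XOR therefore depends on the geometry of that problem.

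Our results have two main limitations. First, they concern global optimizers, and we do not know whether gradient descent from random initialization can be inverted. Second, the test margins are small: for $\mathcal P_3$ at $\kappa=30$, the limiting test margin is about $-0.6\%$ of the training margin, so $C$ must be large. It also remains open whether ReLU itself admits unboundedly many reversals.

## A Proof Overview

Appendix B shows that junk weights act as quadratically priced shifts on the sample and are negligible on a test point.

Appendix C shows that almost all neurons of a near-max-margin network nearly solve one finite-dimensional problem. Its solutions could in principle be mixed in different proportions. When their training outputs are linearly independent, the requirement that *every* cluster attain the margin forces equal proportions. The test margin is then nearly the same on all clusters, and its sign is that of a single number $T(\kappa)$.

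Appendices D and E solve the one-neuron problem for triangles and for large polygons. Appendix F proves Theorems 3.3 and 3.4.

## B Auxiliary Lemmas

Fix $\kappa>0$. Let $\hat{\mathbb E}$ average over $j$ by choosing a uniform cluster and then a uniform example in it. For $\eta\in(0,1/2)$, call $S$ *$\eta$-typical* if:

- **(T1)** each cluster has between $(1-\eta)n/|Z|$ and $(1+\eta)n/|Z|$ examples;
- **(T2)** $\kappa\,\hat{\mathbb E}(v\cdot\xi_j)^2\le(1+\eta)\|v\|^2$ for all $v$;
- **(T3)** for each $c:Z\to\mathbb R$ there is $v$ with $v\cdot\xi_j=c(z_j)$ for all $j$ and $\|v\|^2\le(1+\eta)\kappa\,\mathbb Ec(z)^2$.

**Lemma B.1.** *For every $\eta$ there are $\epsilon,C>0$ such that, if $|n/(d\sigma^2)-\kappa|\le\epsilon$ and $d\ge Cn$, then $S$ is $\eta$-typical with probability at least $1-Ce^{-n/C}$.*

*Proof.* By Hoeffding's inequality, the cluster sizes are within any fixed factor of $n/|Z|$ with the stated probability. This gives (T1) and makes the weights in $\hat{\mathbb E}$ as close in ratio to $1/n$ as we wish.

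Let $\Xi$ have columns $\xi_j$, and put $d'=d-r$. The concentration lemma of Glasgow et al. (2022, Appendix B) gives a universal $C'$ such that, if $d'>C'^2n$, then with probability at least $1-3e^{-n}$,
$$\|\Xi^\top\Xi/(\sigma^2d')-I\|\le C'\sqrt{n/d'} .$$
So $\kappa\Xi^\top\Xi/n$ is as close to $I$ as we wish, which gives (T2). For (T3), take the minimum-norm solution of $\Xi^\top v=\mathbf c$, whose squared norm is $\mathbf c^\top(\Xi^\top\Xi)^{-1}\mathbf c$. ∎

**Lemma B.2.** *If $\|W\|\le1$, $z\in Z$ and $0<t\le1$, then*
$$\Pr_\xi\big[|f_W(z,\xi)-f_W(z,0)|>6t\big]\le\sqrt2\,e^{-t^2/(4\sigma^2)} .$$

*Proof.* Let $Y^2=\mathbb E_i(v_i\cdot\xi)^2$. We have $|\phi(s+s')-\phi(s)|\le2(1+|s|+|s'|)|s'|$, so by Cauchy–Schwarz the difference is at most $4Y+2Y^2$. The even moments of a coordinate of $\xi$ are at most those of $\mathcal N(0,\sigma^2)$. Since $\mathbb E_i\|v_i\|^2\le1$, Jensen's inequality gives $\mathbb Ee^{Y^2/(4\sigma^2)}\le\sqrt2$. Apply Markov's inequality to the event $Y>t$. ∎

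## C Reduction to a Single Neuron

### C.1 Technical Lemmas

A *neuron* is a triple $\nu=(a,u,c)$, where $a=\pm1$, $u\in\mathbb R^r$, and $c$ is a square-integrable random variable jointly distributed with a uniform $z\in Z$. A hidden unit defines a neuron by drawing $j$ as in $\hat{\mathbb E}$ and setting $z=z_j$, $c=v_i\cdot\xi_j$. Define the training profile $P$ and test profile $Q$ in $\mathbb R^Z$, the mean output $J$, and the cost $N$ by
$$P_z=a\,y(z)\,\mathbb E[\phi(u\cdot z+c)\mid z],\quad Q_z=a\,y(z)\,\phi(u\cdot z),\quad J=\mathbb E_zP_z,\quad N=\|u\|^2+\kappa\,\mathbb Ec^2 .$$
Note that $|P_z|,|Q_z|\le CN^{h/2}$.

Let $\gamma_\infty>0$ be the maximum of $J$ over neurons with $N\le1$ in which $c$ is a function of $z$. The group acts on such neurons by $g\nu=(\chi(g)a,\,gu,\,c\circ g^{-1})$. This preserves $J$ and $N$. It also gives $P_z(g\nu)=P_{g^{-1}z}(\nu)$, and likewise for $Q$.

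**Lemma C.1.** *Let $\nu=(a,u,c)$ attain $\gamma_\infty$. On an $\eta$-typical sample, there is a network of norm 1 and margin at least $\gamma_\infty/(1+\eta)$ whose signal weights are multiples of the vectors $gu$.*

*Proof.* Realize each $g\nu$ using (T3) and repeat it $m/|G|$ times. Half of these units have each sign, because $\chi$ is onto. The margin of an example in cluster $z$ is the average of $P_{g^{-1}z}(\nu)$ over $g$, which is $\gamma_\infty$ by transitivity. The squared norm is at most $1+\eta$. Rescale. ∎

For the rest of this appendix, let $h<2$. Put $\Lambda=J/h-N/(2\kappa)$ and
$$\psi_\pm(s)=\max_t\Big\{\pm\frac{\phi(t)}h-\frac{(t-s)^2}2\Big\},\qquad F_a(u)=\mathbb E_z\,\psi_{ay(z)}(u\cdot z)-\frac{\|u\|^2}{2\kappa}. \tag{1}$$
Let $V=\max_{a,u}F_a(u)$ and $R=(\kappa\gamma_\infty)^{1/(2-h)}$.

**Lemma C.2.**

*(i) Every neuron has $\Lambda\le V$ and $N\le C(1+V-\Lambda)$. Also $V=\gamma_\infty R^h/h-R^2/(2\kappa)$.*

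*(ii) Each maximizer $(a,u)$ of $F$ extends to exactly one neuron with $\Lambda=V$. Its $c$ is a function of $z$, and it has $N=R^2$ and $J=\gamma_\infty R^h$. Call the set of these neurons $M$.*

*(iii) If $\Lambda(\nu_l)\to V$, then along a subsequence $(P(\nu_l),Q(\nu_l))\to(P(\nu),Q(\nu))$ for some $\nu\in M$.*

*Proof.* (i) With $t=u\cdot z+c$,
$$\Lambda=\mathbb E\big[ay\phi(t)/h-(t-u\cdot z)^2/2\big]-\|u\|^2/(2\kappa).$$
Maximizing over $t$ for each $z$ gives $F_a(u)$, attained by a function of $z$. By homogeneity, $V=\max_{\rho\ge0}\{\gamma_\infty\rho^h/h-\rho^2/(2\kappa)\}$, and this maximum is attained only at $\rho=R$. The bound on $N$ follows from $|J|\le CN^{h/2}$ and $h<2$.

(ii) At a joint maximizer $(u,t)$, differentiating in $u$ gives $u=\kappa\,\mathbb E[(t(z)-u\cdot z)z]$. If the problem in $t$ had two solutions at some $z$, switching between them would change only the right side. So $t$ is unique. The values of $N$ and $J$ follow from (i).

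(iii) By (i), we may assume $a_l=a$ and $u_l\to u$. Then $F_a(u)=V$; let $t$ be the corresponding solution. The deficit
$$D_z(t')=\psi_{ay}(u\cdot z)-ay\phi(t')/h+(t'-u\cdot z)^2/2$$
satisfies $\mathbb ED_z(t_l)\to0$. It is continuous and nonnegative, vanishes only at $t(z)$, and grows quadratically. Hence $t_l\to t$ in $L^2$, and both profiles converge. ∎

### C.2 From Training Outputs to Test Outputs

**Definition C.3.** The value $\kappa$ is *regular* if $M$ is a single $G$-orbit and the vectors $P(\nu)$, $\nu\in M$, are linearly independent. In that case, let $T(\kappa)=\mathbb E_zQ_z(\nu)$ for any $\nu\in M$.

Let $\gamma_z(W)$ be the average of $y_jf_W(x_j)$ over the examples in cluster $z$.

**Proposition C.4.** *On an $\eta$-typical sample, every $W$ with $\|W\|\le1$ satisfies*
$$\mathbb E_z\gamma_z(W)\le(1+\eta)\gamma_\infty. \tag{2}$$
*If $\kappa$ is regular and $\delta>0$, then for all small enough $\eta$, the condition $\min_z\gamma_z(W)\ge\gamma_\infty-\eta$ implies*
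$$\max_z\big|y(z)f_W(z,0)-T(\kappa)/R^h\big|\le\delta .$$

*Proof.* Let $\nu_i$ be the neurons of $RW$. Then $\mathbb E_iP_z(\nu_i)=R^h\gamma_z(W)$ and $\mathbb E_iQ_z(\nu_i)=R^hy(z)f_W(z,0)$. By (T2), $\mathbb E_iN(\nu_i)\le(1+\eta)R^2$. Since $R^2/\kappa=\gamma_\infty R^h$,
$$0\le\mathbb E_i[V-\Lambda(\nu_i)]\le R^h\Big(\frac{\gamma_\infty-\mathbb E_z\gamma_z(W)}h+\frac{\eta\gamma_\infty}2\Big).$$
This proves (2). Under the additional condition, it also gives
$$\mathbb E_i[V-\Lambda(\nu_i)]=O(\eta),\qquad \gamma_z(W)=\gamma_\infty+O(\eta)\ \text{ for all }z. \tag{3}$$

By regularity there is a linear map $\Theta$ with $\Theta P=Q$ on $M$. Averaging over the orbit gives $\Theta(\gamma_\infty R^h\mathbf 1)=T\mathbf 1$. For each $\delta'>0$, every neuron satisfies
$$\|Q-\Theta P\|_\infty\le\delta'+C_{\delta'}(V-\Lambda). \tag{4}$$
Indeed, by Lemma C.2(iii) the left side is at most $\delta'$ when $V-\Lambda$ is below some positive level. Above that level, it is at most $C(1+N)\le C_{\delta'}(V-\Lambda)$ by Lemma C.2(i).

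Average (4) over $i$ and use (3). This gives $\|\mathbb E_iQ(\nu_i)-T\mathbf 1\|_\infty\le\delta'+O_{\delta'}(\eta)$. Choose $\delta'$ and then $\eta$ small. ∎

**Corollary C.5.** *Let $\kappa$ be regular. Max-margin succeeds at $\kappa$ if $T(\kappa)>0$, and is inverted if $T(\kappa)<0$.*

*Proof.* Take $\delta=|T|/(3R^h)$ and the corresponding $\eta$. For suitable $\epsilon$ and $C$, Lemmas B.1 and C.1 show that, with the required probability, $S$ is $\eta$-typical and $(1-\epsilon)\gamma^*(S)\ge\gamma_\infty-\eta$. Every $(1-\epsilon)$-max-margin network then has $\operatorname{sign}(T)\,y(z)f_W(z,0)\ge2\delta$ for all $z$. Apply Lemma B.2 with $t=\min(1,\delta/6)$, and use $1/\sigma^2\ge\kappa d/(2n)$. ∎

## D Proof of Theorem 3.1

For ReLU, (1) gives $\psi_+(s)=(s+\frac12)_+$. The optimal output $\phi(t)$ is $s+1$ for $s>-\frac12$ and $0$ for $s<-\frac12$. Also $\psi_-=-H$, where
$$H(s)=0\ \ (s\le0),\qquad H(s)=s^2/2\ \ (0\le s\le1),\qquad H(s)=s-\tfrac12\ \ (s\ge1),$$
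and the optimal output is $(s-1)_+$. By symmetry it suffices to maximize $F_+$.

**Step 1: the active set.** Put $\beta=4/\kappa$. Let $A$ range over subsets of the positive points and $q$ over the negative points. Then
$$6F_+(u)=\max_A\Big\{\frac{|A|}2+u\cdot\sum_{p\in A}p-\sum_qH(u\cdot q)-\frac{3\beta}4\|u\|^2\Big\}.$$
Each expression in braces is strictly concave in $u$. For $|A|=0$ or $3$, the sum over $A$ vanishes, the maximizer is $u=0$, and the value is $0$ or $3/2$ respectively.

For $|A|=1$ or $2$, the sum is one of the six vectors $\pm p$. These are equivalent under the symmetries of the negative triangle. So the value is $|A|/2+B(\beta)$ for a single function $B$, and
$$6V=\max\{3/2,\ 1+B(\beta)\}.$$

**Step 2: solving for $u$.** Take $A=\{p_1,p_2\}$ with $p_1=\mathbf e(0^\circ)$ and $p_2=\mathbf e(120^\circ)$. The negative points are $q_1=\mathbf e(90^\circ)$, $q_2=\mathbf e(-30^\circ)$ and $-q_1-q_2$. In the coordinates $s_i=u\cdot q_i$,
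$$u\cdot p_1=\frac{s_1+2s_2}{\sqrt3},\qquad u\cdot p_2=\frac{s_1-s_2}{\sqrt3},\qquad \tfrac34\|u\|^2=s_1^2+s_1s_2+s_2^2 .$$
A point with $s_1,s_2>0$ is therefore the maximizer exactly when
$$H'(s_1)+\beta(2s_1+s_2)=2/\sqrt3,\qquad H'(s_2)+\beta(s_1+2s_2)=1/\sqrt3 .$$

Let $\zeta=2/\sqrt3-1$ and $\mu=s_1/s_2$. The function $\sqrt3(1+\beta)(1+3\beta)/(2+3\beta)$ is increasing and equals 1 at a unique $\beta_0>0$. Substitution verifies the following solution:
$$\begin{aligned}
\beta\ge\beta_0:&\quad s_2=\frac1{\sqrt3(1+\beta)(1+3\beta)},&&\mu=2+3\beta,&&s_1\le1;\\
\beta\le\beta_0:&\quad s_2=\frac1{2+3\beta},&&\mu=\frac\zeta\beta+\sqrt3-2,&&s_1\ge1.
\end{aligned}\tag{5}$$
In each line, the inequality on $s_1$ is equivalent to the condition on $\beta$. In both lines, $0<s_2<1$ and $\mu>2$.

Set $\beta_1=(\sqrt3-1)/3=4/\kappa_1$ and $\beta_2=\zeta/3=4/\kappa_2$. Evaluating $s_1$ at these points shows $\beta_2<\beta_0<\beta_1$. In the first line of (5), the objective is a linear form minus a quadratic form, so its maximum is half the linear term:
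$$B(\beta)=\frac{2s_1+s_2}{2\sqrt3}=\frac{5+6\beta}{6(1+\beta)(1+3\beta)} .$$
Thus $B(\beta_1)=1/2$. Moreover $B$ is strictly decreasing on $(0,\infty)$, since the maximizer is never zero.

If $\kappa<\kappa_1$, then $F_+$ is maximized at $u=0$. Lemma C.1 gives a network that ignores $z$ and so has test error $1/2$. By (2), its margin is at least $\gamma^*(S)/(1+\eta)^2$. This proves (a).

**Step 3: the sign of the test margin.** Now let $\kappa>\kappa_1$. The maximizers of $F_+$ are the three rotations of (5), so $M$ is one orbit of size six. The third positive point has $u\cdot z=-u\cdot(p_1+p_2)\le-B<-\frac12$, and the third negative point has $u\cdot z<0$. Hence
$$6\,\mathbb E_zQ_z=\frac{2s_1+s_2}{\sqrt3}-s_1-s_2=\zeta s_2\,(\mu-1-\sqrt3).$$
By (5), this is negative for $\beta_2<\beta<\beta_1$ and positive for $\beta<\beta_2$.

**Step 4: regularity.** The training profile has entries
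$$\alpha_1=1+u\cdot p_1,\qquad\alpha_2=1+u\cdot p_2,\qquad-\alpha_3=-(s_1-1)_+$$
at $p_1,p_2,q_1$, and zeros elsewhere. Identify $Z$ with $G\cong S_3$ through $g\mapsto gp_1$. The profile becomes the group algebra element $\alpha_1+\alpha_2g_1-\alpha_3g_2$, where $g_1$ is the rotation and $g_2$ the swap. Its six translates are independent exactly when it is invertible in each irreducible representation.

The one-dimensional representations give $\alpha_1+\alpha_2\mp\alpha_3$, which is positive because $\alpha_1+\alpha_2>s_1$. The planar representation has determinant
$$\alpha_1^2-\alpha_1\alpha_2+\alpha_2^2-\alpha_3^2 .$$
For $\beta\ge\beta_2$ we have $s_1<2$. Then $\alpha_3^2<1\le\alpha_1\alpha_2$, and the determinant is positive. For $\beta<\beta_2$, expanding with (5) shows that it vanishes exactly when
$$\frac{2\mu^2-\mu-7}{(6+2\sqrt3)\mu+\sqrt3}=2+3\beta .$$
The left side increases with $\mu>0$ and therefore decreases with $\beta$. So there is at most one solution. Corollary C.5 now gives (b) and (c). ∎

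As a check, Step 1 applied to XOR gives $4V=\max\{1,\frac12+\frac\kappa8\}$. This recovers the ReLU threshold $\kappa=4$ of Glasgow et al.

## E Proofs for Large Polygons

Fix $h\in(1,2)$. For $k\equiv2\pmod4$, the problem $\mathcal P_k$ consists of the $2k$ points $\mathbf e(\pi j/k)$ with labels $(-1)^j$.

### E.1 Technical Lemmas

**The function $\psi_+$.** A stationary point $t>0$ in (1) satisfies $s=t-t^{h-1}$. The right side is strictly convex, with minimum value $s_c<0$ at $t_c=(h-1)^{1/(2-h)}$. Let $t_+(s)$ be its inverse on $[t_c,\infty)$. This function is analytic on $(s_c,\infty)$, and $t_+'(s)\to\infty$ as $s\downarrow s_c$.

The local maxima in (1) are $t=s$ for $s<0$, with value 0, and $t=t_+(s)$ for $s>s_c$. The latter has value $t^h/h-t^{2h-2}/2$, whose derivative in $s$ is $t^{h-1}>0$. This value vanishes at $t_0=(h/2)^{1/(2-h)}\in(t_c,1)$. Put
$$s_0=t_0-t_0^{h-1}\in(s_c,0),\qquad\Delta=t_0^{h-1}.$$
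Then $\psi_+$ is zero on $(-\infty,s_0]$ and analytic on $[s_0,\infty)$, and its slope jumps by $\Delta$ at $s_0$.

**The function $\psi_-$.** It vanishes for $s\le0$. For $s>0$, the optimizer $t_-(s)$ solves $s=t+t^{h-1}$. It is analytic, and $t_-(s)/s\to1$ as $s\to\infty$. The function $\psi_-$ is $C^1$, and $\psi_-''=-1/(1+t_-^{2-h}/(h-1))$ is bounded and monotone on $(0,\infty)$.

Consequently $\psi_++\psi_-=\Delta(s-s_0)_++\tilde\psi$, where $\tilde\psi'$ is locally Lipschitz and $\tilde\psi''$ is piecewise continuous with locally bounded variation.

Define the continuum objective
$$\Phi_\kappa(\rho)=\Psi(\rho)-\frac{\rho^2}{2\kappa},\qquad\Psi(\rho)=\frac1{4\pi}\int_0^{2\pi}(\psi_++\psi_-)(\rho\cos\vartheta)\,d\vartheta .$$
For $\rho>|s_0|$, let $\alpha(\rho)=\arccos(s_0/\rho)\in(\pi/2,\pi)$, so that $\alpha'<0$. The kink contributes
$$\frac\Delta{4\pi}\int_0^{2\pi}(u\cdot\mathbf e(\vartheta)-s_0)_+\,d\vartheta=\frac\Delta{2\pi}(\rho\sin\alpha-s_0\alpha),\qquad\rho=\|u\|. \tag{6}$$
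As a function of $u$, (6) is smooth. Its Hessian has the positive eigenvalues $\Delta\cos^2\alpha/(2\pi\rho\sin\alpha)$ and $\Delta\sin\alpha/(2\pi\rho)$. The contribution of $\tilde\psi$ is $C^2$ by dominated convergence. So $\Psi$ is $C^2$ on $(|s_0|,\infty)$.

**Lemma E.1.** *There is $\kappa_0$ such that every open interval in $(\kappa_0,\infty)$ contains a nondegenerate compact interval $I'$ with the following property. For $\kappa\in I'$, the function $\Phi_\kappa$ has a unique maximizer $\rho_\kappa>|s_0|$, which is $C^1$ in $\kappa$ with positive derivative. Moreover, for some $c_1>0$,*
$$\Phi_\kappa(\rho)\le\Phi_\kappa(\rho_\kappa)-c_1(\rho-\rho_\kappa)^2\qquad(\rho\ge0,\ \kappa\in I').$$

*Proof.* Taking $t=s$ in (1) gives $\psi_-\ge-\phi/h$. Taking $t=s+s_+^{h-1}$ and using convexity gives $\psi_+\ge\phi/h+s_+^{2h-2}/2$. Hence $\Psi(\rho)\to\infty$. Also $\Psi=O(1+\rho^h)$. So maximizers exist, and for $\kappa$ above some $\kappa_0$ they all exceed $|s_0|$.

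The maximum of $\Phi_\kappa$ is convex in $1/\kappa$, and each maximizer supplies the subgradient $-\rho^2/2$. So the maximizer is unique for all but countably many $\kappa$. By Sard's theorem, for almost every $\kappa$ the number $1/\kappa$ is a regular value of the $C^1$ function $\Psi'(\rho)/\rho$. For such $\kappa$, we have $\Phi_\kappa''<0$ at the maximizer.

Choose $\kappa$ in the given interval with both properties. The implicit function theorem and compactness extend them to a neighborhood $I'$, where $d\rho_\kappa/d\kappa=\rho_\kappa/(\kappa^2|\Phi_\kappa''(\rho_\kappa)|)>0$. The quadratic bound follows from nondegeneracy near $\rho_\kappa$, uniqueness on compact sets, and $h<2$ at infinity. ∎

Let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$, and let $D(\rho)=\Delta\rho\sin\alpha(\rho)$.

**Lemma E.2.** *Uniformly in $\theta$ and in $\rho$ in compact subsets of $(|s_0|,\infty)$,*
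$$F_+(\rho\,\mathbf e(\theta))=\Phi_\kappa(\rho)+\frac{D(\rho)}{8\pi k^2}\Big[\frac{2\pi^2}3-\langle k\alpha+k\theta-\pi\rangle^2-\langle k\alpha-k\theta-\pi\rangle^2\Big]+O(k^{-3}).$$

*Proof.* Let $p(\vartheta)=\psi_+(\rho\cos\vartheta)$. Its distributional second derivative consists of point masses of size $D$ at $\pm\alpha$ and a function of bounded variation. Its Fourier coefficients are therefore $\hat p(l)=-D\cos(l\alpha)/(\pi l^2)+O(|l|^{-3})$. Averaging over $k$ equally spaced points keeps only the frequencies divisible by $k$:
$$\frac1k\sum_{l=0}^{k-1}p\Big(\frac{2\pi l}k-\theta\Big)=\hat p(0)-\frac{2D}{\pi k^2}\sum_{j\ge1}\frac{\cos(jk\alpha)\cos(jk\theta)}{j^2}+O(k^{-3}).$$
Evaluate the series using $\sum_{j\ge1}\cos(jx)/j^2=\langle x-\pi\rangle^2/4-\pi^2/12$. For $\psi_-$ there are no point masses, so its average is within $O(k^{-3})$ of its mean over the circle. Each class has weight $1/2$. ∎

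**Lemma E.3.** *The sum $\Sigma_q=\frac1{2q}\sum_{j=0}^{2q-1}(-1)^j\phi(\cos(\pi j/q))$ is nonzero for all large $q$.*

*Proof.* For $l\ge1$, the cosine coefficients of $\phi(\cos\vartheta)$ are given by Cauchy's beta integral:
$$b_l=\frac2\pi\int_0^{\pi/2}\cos^h\vartheta\,\cos l\vartheta\,d\vartheta=\frac{2^{-h}\,\Gamma(h+1)}{\Gamma(1+\frac{h+l}2)\,\Gamma(1+\frac{h-l}2)} .$$
The reflection and Stirling formulas give $|b_l|=(C_h+o(1))\,|\sin(\pi(l-h)/2)|\,l^{-1-h}$ with $C_h>0$. The sine factor is nonzero and depends only on the parity of $l$. Since $\Sigma_q=\sum_{j\ge1\text{ odd}}b_{jq}$,
$$|\Sigma_q|\ge|b_q|\Big(1-(1+o(1))\sum_{j\ge3\text{ odd}}j^{-2}\Big)>0 .\qquad∎$$

### E.2 Proof of Theorem 3.2

Take $I'\subset I$ from Lemma E.1. The map $\kappa\mapsto\alpha(\rho_\kappa)$ is $C^1$ with negative derivative. So there are $\Omega(k)$ consecutive integers $L$ for which $\alpha(\rho_\kappa)=\pi L/k$ has a solution $\kappa_L\in I'$. These solutions are monotone in $L$ and spaced $\Theta(1/k)$ apart.

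Write $\rho_L=\rho_{\kappa_L}$. Let $\theta_L=0$ for odd $L$ and $\theta_L=\pi/k$ for even $L$. Consider any $\kappa$ with $|\kappa-\kappa_L|\le k^{-3}$. Replacing $\kappa_L$ by $\kappa$ changes $F_+$ by $O(k^{-3})$ on bounded sets. All estimates below are uniform in $L$ and $\kappa$.

**Step 1: locating the maximizers.** Let $\rho\,\mathbf e(\theta)$ maximize $F_+$. Its norm is bounded, because $\psi_\pm(s)\le C(1+|s|^h)$. On bounded sets, $F_+(u)=\Phi_{\kappa_L}(\|u\|)+O(1/k)$. So $\rho-\rho_L\to0$, and Lemma E.2 applies.

At $(\rho_L,\theta_L)$, both squared distances in that lemma vanish. Comparing the two points gives
$$c_1(\rho-\rho_L)^2+\frac{D(\rho)}{8\pi k^2}\langle k\alpha(\rho)+k\theta-\pi\rangle^2\le\frac{C|\rho-\rho_L|}{k^2}+\frac C{k^3}.$$
Thus $|\rho-\rho_L|=O(k^{-3/2})$, and then $\langle k\theta-k\theta_L\rangle=O(k^{-1/2})$. After rotation by a multiple of $2\pi/k$, every maximizer lies in a disc $\mathcal B$ of radius $Ck^{-3/2}$ centered at $\rho_L\mathbf e(\theta_L)$.

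**Step 2: uniqueness.** Index the clusters by their angle $\pi j/k$ from $\theta_L$, with $-k<j\le k$. The positive clusters have $j\equiv L-1\pmod2$, so they are at least $\pi/k$ away from $\pm\pi L/k$. Hence no positive cluster meets the kink $s_0$ while $u\in\mathcal B$. The active ones are exactly those with $|j|\le L-1$.

On $\mathcal B$, the function $F_+$ therefore has a Lipschitz gradient. Almost everywhere, its Hessian is a Riemann sum within $O(1/k)$ of
$$\frac1{4\pi}\int_0^{2\pi}\tilde\psi''(u\cdot\mathbf e(\vartheta))\,\mathbf e(\vartheta)\mathbf e(\vartheta)^\top d\vartheta-\frac{\mathrm{Id}}{\kappa_L}.$$
This matrix is the Hessian of $u\mapsto\Phi_{\kappa_L}(\|u\|)$ minus the Hessian of (6). At the center of $\mathcal B$, the former is negative semidefinite and the latter is uniformly positive definite. By continuity, $F_+$ is strictly concave on $\mathcal B$ for large $k$.

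The maximizer in $\mathcal B$ is thus unique. It is fixed by reflection in the axis $\theta_L$, so it equals $\rho^*\mathbf e(\theta_L)$ for some $\rho^*=\rho^*(\kappa)$. Consequently $M$ is a single orbit of size $2k$, and its neurons satisfy
$$\mathbb E_zQ_z=(-1)^{L-1}(\rho^*)^h\,\Sigma_k. \tag{7}$$

**Step 3: regularity.** Rotation by $\pi/k$ swaps the classes, so the training profiles of $M$ are the $2k$ cyclic shifts of one vector. They are independent exactly when its discrete Fourier transform has no zeros. At frequency $\omega\in\mathbb Z_{2k}$, that transform is $\hat P_\omega(\rho^*)$, where
$$\hat P_\omega(\rho)=\sum_{\substack{|j|\le L-1\\ j\equiv L-1\ (2)}}t_+\Big(\rho\cos\frac{\pi j}k\Big)^h\cos\frac{\pi\omega j}k\;-\sum_{\substack{|j|<k/2\\ j\equiv L\ (2)}}t_-\Big(\rho\cos\frac{\pi j}k\Big)^h\cos\frac{\pi\omega j}k .$$
This function is analytic for $0<\rho<s_c/\cos(\pi(L-1)/k)$, an interval containing $\rho^*$. We claim that it is not identically zero.

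Suppose it is, and discard the terms with $\cos(\pi\omega j/k)=0$. If a term with $j>k/2$ remains, take the largest such $j$. The sum is analytic, hence zero, up to $\bar\rho=s_c/\cos(\pi j/k)$. As $\rho\uparrow\bar\rho$, the two equal terms $\pm j$ have unbounded derivative, while all other terms remain analytic. This is a contradiction.

For large $k$ we have $L-3>k/2$, so $\cos(\pi\omega j/k)$ must vanish at both $j=L-1$ and $j=L-3$. This forces $\omega$ to be an odd multiple of $k/2$ and $L$ to be even. The entire first sum then vanishes. What remains is analytic on $(0,\infty)$, and
$$\lim_{\rho\to\infty}\rho^{-h}\hat P_\omega(\rho)=-k\,\Sigma_{k/2}\ne0$$
by Lemma E.3. This proves the claim.

So only countably many values of $\rho^*$ violate regularity. The equation $\partial_\rho F_+=0$ determines $\kappa$ from $\rho^*$, so only countably many $\kappa$ do. Choose a regular $\kappa$ within $k^{-3}$ of each $\kappa_L$. By (7) and Lemma E.3, $T(\kappa)$ is nonzero and its sign alternates with $L$. Corollary C.5 completes the proof. ∎

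## F Proofs of the Remaining Results

**Proof of Theorem 3.3.** The relevant values of $\kappa$ were shown above to be regular with $T\ne0$. Work on an $\eta$-typical sample. Put $\ell(t)=\log(1+e^{-t})$ and $\gamma=\gamma_\infty/(1+\eta)$, so that $\gamma\le\gamma^*(S)$ by Lemma C.1.

Since $h<2$, a small multiple of the max-margin network has objective at most $\log2-\delta_0$. Here $\delta_0>0$ depends only on $\lambda_0$, $h$ and $\gamma_\infty$. A minimizer $W$ is therefore nonzero.

Let $b=\|W\|^h$, let $\gamma_z=\gamma_z(W/\|W\|)$, and let $p_z$ be the fraction of examples in cluster $z$. The $\gamma_z$ are bounded by (T2), so (T1) and (2) give
$$\sum_zp_z\gamma_z\le\gamma+C\eta. \tag{8}$$
Since $\ell(t)\ge\log2-t/2$, it follows that $b\ge b_0$ for a constant $b_0>0$.

Compare $W$ with the max-margin network of the same norm. Jensen's inequality within each cluster gives $\sum_zp_z\ell(b\gamma_z)\le\ell(b\gamma)$. On $[0,\infty)$, the function $\ell''$ is decreasing and at least $|\ell'|/2$. So with $e_z=\min\{\gamma,(\gamma-\gamma_z)_+\}$,
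$$\ell(b\gamma_z)\ge\ell(b\gamma)+|\ell'(b\gamma)|\big(b(\gamma-\gamma_z)+b^2e_z^2/4\big).$$
Averaging and using (8) gives $\sum_zp_ze_z^2\le4C\eta/b_0$. Hence $\min_z\gamma_z\ge\gamma_\infty-O(\sqrt\eta)$, uniformly in $\lambda\le\lambda_0$. Proposition C.4 and Lemma B.2 now apply as in Corollary C.5. ∎

**Proof of Theorem 3.4.** (a) For $h=2$, homogeneity gives $J\le\gamma_\infty N$ whenever $c$ is a function of $z$. With $\tau=\kappa\gamma_\infty$,
$$J-\gamma_\infty N=\mathbb E\big[ay\phi(u\cdot z+c)-\tau c^2\big]-\gamma_\infty\|u\|^2 .$$
We must have $\tau>1$. Otherwise, taking $u=z_0$, $a=y(z_0)$ and $c(z_0)\to\infty$ would make this expression unbounded. For $b=\pm1$,
$$\max_c\{b\phi(s+c)-\tau c^2\}=\frac{b\tau^2+\tau}{\tau^2-1}\,\phi(s).$$
So the maximum of $J-\gamma_\infty N$ over $c$ is $X+Y$, where
$$X=\frac{\tau\,\mathbb E\phi(u\cdot z)}{\tau^2-1}-\gamma_\infty\|u\|^2,\qquad Y=\frac{\tau^2}{\tau^2-1}\,\mathbb E_zQ_z .$$
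Changing the sign $a$ negates $Y$ and preserves $X$, so $X-Y\le0$. Every neuron therefore satisfies $J-\gamma_\infty N\le2Y$.

Average this over the units of an exact max-margin network on an $\eta$-typical sample. Lemma C.1 and (T2) give
$$\mathbb E_z\,y(z)f_W(z,0)\ge\frac{\tau^2-1}{2\tau^2}\Big(\frac{\gamma_\infty}{1+\eta}-(1+\eta)\gamma_\infty\Big)\ge-\eta\gamma_\infty .$$
Let $n$ and $d/n$ tend to infinity at fixed $\kappa$, so that $\eta$ may be arbitrarily small. By Lemma B.2, inversion would force $y(z)f_W(z,0)\le-1/C+o(1)$ for every $z$. This is a contradiction.

(b) The group $G\times O(d-r)$ preserves the input distribution and acts transitively on its support. The function $x'\mapsto y'\,\mathbb E[yK(x',x)]$ is invariant under this action, so it is constant on the support. Its value is its mean $\mathbb E[y'yK(x',x)]$, which is nonnegative because $K$ is positive semidefinite. Finally, $\mathbb E[yf(x)]$ equals this constant times $\sum_j\alpha_j$. ∎
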